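\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RV}{\mathcal{P}_{\alpha,\ell}}
\newcommand{\GT}{\widehat{GT}}
\allowdisplaybreaks

\begin{document}
\title{\bf On exact individual lower bounds for the estimation of the missing mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can the probability of the unseen types be estimated when the population is fixed and the sample keeps growing? Ayed, Battiston, Camerlenghi and Favaro showed that every estimator has relative error of order at least $n^{-\alpha/2}$, for some power law of index $\alpha\in(0,1)$ and along some subsequence of sample sizes. They asked whether this bound can be matched with the Good--Turing rate when the tail has a slowly varying factor $\ell$. We show that it can, for every $\ell$ and at all large sample sizes, and we determine the exact constants. Normalize the relative error by $(\alpha\Gamma(1-\alpha)n^\alpha\ell(n))^{1/2}$. For every estimator there is a single distribution with the prescribed tail under which, along the whole sequence of sample sizes, this error is asymptotically no more concentrated than a centered normal variable of variance $2-\alpha-(1-\alpha)\zeta(2-\alpha)$. This variance cannot be increased. Under the same distribution, almost surely, the estimator improves on Good--Turing neither in logarithmic average nor in the constant of the law of the iterated logarithm. For these two criteria the exact variance is $2-\alpha$.
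\end{abstract}

\section{Introduction}

If a fixed population is sampled for longer and longer, how accurately can one track the total proportion of the types that have not yet appeared? Let $P=\sum_jp_j\delta_{\theta_j}$ be an unknown discrete distribution on $[0,1]$, let $X_1,X_2,\ldots$ be independent draws from $P$, and let $Y_{n,j}$ be the number of occurrences of $\theta_j$ among the first $n$. The missing mass and its Good--Turing estimator (Good \cite{Goo}) are
\[
M_n=\sum_jp_j\one(Y_{n,j}=0),\qquad \GT_n=\frac{K_{n,1}}n,\qquad\text{where } K_{n,y}=\sum_j\one(Y_{n,j}=y).
\]
Since $M_n\to0$, an estimator $\hat M_n$ is judged by the multiplicative loss $L(\hat M_n,M_n)=|\hat M_n/M_n-1|$. Mossel and Ohannessian \cite{MO} proved that no estimator is consistent in this loss for all $P$. Ohannessian and Dahleh \cite{OD} proved that $\GT_n$ is strongly consistent if
\begin{equation}\label{rv}
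\#\{j:p_j\ge x\}\sim x^{-\alpha}\ell(1/x),\qquad x\downarrow0,
\end{equation}
with $\alpha\in(0,1)$ and $\ell$ slowly varying; see also Ben-Hamou et al.\ \cite{BBO}. We write $\RV$ for the class defined by \eqref{rv}.

Ayed et al.\ \cite{ABCF} showed that $\GT_n$ converges at the rate $(n^\alpha\ell(n))^{-1/2}$ on $\RV$. Their lower bound (Theorem 2.2 of the 2018 version) states that for every estimator there is a power law $P$ of index $\alpha$ such that
\begin{equation}\label{old}
\liminf_n\Pp_P\big(L(\hat M_n,M_n)<\epsilon_nn^{-\alpha/2}\big)=0\qquad\text{whenever }\epsilon_n\to0 .
\end{equation}
This is an \emph{individual} lower bound, of the kind studied by Antos and Lugosi \cite{AL}: the distribution does not change with $n$. It concerns only a subsequence of sample sizes, it carries no constant, and it does not involve $\ell$. The last point is posed as an open problem in \cite{ABCF}.

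The closest later results let the unfavorable distribution depend on $n$. Favaro and Naulet \cite{FN} showed that uniform estimation is impossible over power laws, and that $n^{-\alpha/2}$ is the minimax rate under a second order condition on the tail. Yi and You \cite{YY} proved that $\GT_n$ is first order minimax for squared error over all distributions, using nearly uniform laws with growing support. In Poisson mixture models, Zhang \cite{Zha} had shown that the singleton count is efficient among regular estimators. For fixed $P$, the asymptotic normality of $\GT_n$ is known (Zhang and Zhang \cite{ZZ}, Grabchak and Zhang \cite{GZ}). So are a functional limit theorem for $M_n$ (Chebunin and Zuyev \cite{CZ}) and a law of the iterated logarithm for the counts $K_{n,y}$ (Iksanov and Kotelnikova \cite{IK}).

We obtain the exact form of \eqref{old}. For every $\ell$ we replace $n^{-\alpha/2}$ by $(n^\alpha\ell(n))^{-1/2}$, we replace the lower limit by a limit, and we find the best constant, which involves the Riemann zeta function. We also prove almost sure lower bounds, and show that $\GT_n$ attains them with equality at every $P\in\RV$. The estimators are arbitrary: they need not be regular, and they may use the values of the observations. As in \cite{ABCF}, we draw $P$ from a prior. Averaging and Fatou's lemma only produce subsequences, so the main work is to obtain bounds strong enough for the Borel--Cantelli lemma.

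Section \ref{main} states the results and Section \ref{disc} discusses them. Section \ref{proofs} contains the proofs, and two auxiliary lemmas are proved in the Appendix. We use the following notation.
\begin{itemize}
\item $G$ is a standard normal variable, $\Phi$ is its distribution function, and $\Psi(x)=\Pp(|G|\le x)$.
\item $\pi_\lambda(y)=e^{-\lambda}\lambda^y/y!$, and $\E_\lambda$ and $\mathrm{Var}_\lambda$ refer to a variable $Y$ with law $\pi_\lambda$.
\item $\Gamma_a$ is a gamma variable of shape $a$ and unit scale, and $\zeta$ is the Riemann zeta function.
\item $F(\lambda,y)=\lambda\one(y=0)$, and $\rho(d\lambda)=\lambda^{-\alpha-1}d\lambda/\Gamma(1-\alpha)$ on $(0,\infty)$.
\item $c$ and $C$ are positive constants, independent of time and sample size, whose values may change.
\end{itemize}

\section{Main results}\label{main}

Fix $\alpha\in(0,1)$ and a slowly varying $\ell$. An estimator is a sequence of measurable real functions $\hat M_n=\hat M_n(X_1,\ldots,X_n)$, which may depend on $\alpha$ and $\ell$. Its normalized error is
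\[
Z_n=\sqrt{m(n)}\Big(\frac{\hat M_n}{M_n}-1\Big),\qquad m(t)=\alpha\Gamma(1-\alpha)t^\alpha\ell(t).
\]
Two variances appear in the results:
\[
\sigma^2=2-\alpha,\qquad \tau^2=2-\alpha-(1-\alpha)\zeta(2-\alpha).
\]
Since $1<(s-1)\zeta(s)<s$ for $s>1$, we have $0<\tau^2<1-\alpha$. For $\alpha=1/2$ the values are $\sigma^2=1.5$ and $\tau^2\approx0.194$. The first theorem concerns all large sample sizes.

\begin{theorem}\label{all}
There is a probability measure $\Pi$ on $\RV$ such that, for every estimator and $\Pi$-almost every $P$,
\[
\limsup_n\Pp_P(|Z_n|\le x)\le\Psi(x/\tau)\qquad\text{for all }x>0 .
\]
\end{theorem}

In particular, for every estimator there is $P\in\RV$ such that
\[
\lim_n\Pp_P\big(L(\hat M_n,M_n)<\epsilon_n(n^\alpha\ell(n))^{-1/2}\big)=0\qquad\text{whenever }\epsilon_n\to0 .
\]
This strengthens \eqref{old}, and it shows that the Good--Turing rate is optimal for every $\ell$. Fatou's lemma also gives $\liminf_n\E_P|Z_n|\ge\tau\sqrt{2/\pi}$. Thus the minimax lower bound in Theorem 2.3 of \cite{ABCF} already holds at one fixed distribution.

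The second theorem concerns the sample paths of the error.

\begin{theorem}\label{path}
With the same $\Pi$, for every estimator and $\Pi$-almost every $P$, the following hold $\Pp_P$-almost surely:
\begin{align}
\limsup_n\frac1{\log n}\sum_{i\le n}\frac{\one(|Z_i|\le x)}i&\le\Psi(x/\sigma)\qquad\text{for all }x>0,\label{avg}\\
\limsup_n\frac{|Z_n|}{\sqrt{2\log\log n}}&\ge\sigma.\label{lil}
\end{align}
\end{theorem}

\subsection{Attainment under regularly varying $P$}

The Good--Turing estimator, which uses neither $\alpha$ nor $\ell$, attains both bounds of Theorem \ref{path}. We include its known normal limit in the statement.

\begin{proposition}\label{gt}
Let $\hat M_n=\GT_n$ and $P\in\RV$. Then $Z_n$ converges in law to $\sigma G$. Almost surely, the averages in \eqref{avg} converge to $\Psi(x/\sigma)$ for all $x>0$, and equality holds in \eqref{lil}.
\end{proposition}

It might seem that $\tau$ could be raised to $\sigma$ in Theorem \ref{all}. In fact it cannot be raised at all. Put $b(0)=0$ and, for $y\ge1$,
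\begin{equation}\label{b}
b(y)=\alpha-\sum_{k\ge1}b_k(y),\qquad b_k(y)=(k+1)^{\alpha-1}\Big[\Big(\frac yk+\alpha\Big)\Big(\frac k{k+1}\Big)^y-\alpha\Big].
\end{equation}
For $n\ge3$ define
\[
\tilde M_n=\frac1n\sum_{y\ge1}b(y)K_{n,y}+\sin(\log n),\qquad
M_n^*=\begin{cases}\tilde M_n&\text{if }n|\tilde M_n-\GT_n|\le K_{n,1}^{1/2}(\log\log n)^{1/4},\\ \GT_n&\text{otherwise.}\end{cases}
\]
The sum in $\tilde M_n$ predicts $M_n$ up to an unknown deterministic centering. The sine sweeps slowly through all possible values of that centering, so it is nearly correct infinitely often.

\begin{proposition}\label{star}
Let $\hat M_n=M_n^*$ and $P\in\RV$. Then $Z_n$ converges in law to $\tau G$ along a subsequence depending on $P$. The almost sure conclusions of Proposition \ref{gt} also hold for $M_n^*$.
\end{proposition}

So one estimator attains all three lower bounds. Taking expectations in \eqref{avg} by the reverse Fatou lemma and combining the four statements, we obtain for every $x>0$
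\begin{equation}\label{exact}
\begin{split}
\sup_{(\hat M_n)}\ \inf_{P\in\RV}\ \limsup_n\Pp_P(|Z_n|\le x)&=\Psi(x/\tau),\\
\sup_{(\hat M_n)}\ \inf_{P\in\RV}\ \liminf_n\Pp_P(|Z_n|\le x)&=\Psi(x/\sigma).
\end{split}
\end{equation}

\section{Discussion}\label{disc}

The second line of \eqref{exact} uses the criterion of \eqref{old}, and under it $\GT_n$ is optimal including the constant. The first line measures how much can be gained at exceptional sample sizes. The estimator $M_n^*$ is a construction of Hodges type (see Le Cam \cite{LC}). Its purpose is to prove sharpness, and by Theorem \ref{path} such gains vanish in logarithmic average.

The two constants have different origins. If an estimator were too accurate at size $n$ on a set of prior probability $n^{-2}$, then $O(\log n)$ bits of advice about $P$ would suffice to achieve that accuracy. Now $M_n$ splits into a function of $P$, a function of the data, and an interaction term. Advice can reveal the first term, but we show that it says asymptotically nothing about the third, whose variance is $\tau^2$. The splitting is the projection familiar from estimation with known marginals (Bickel et al.\ \cite{BRW}). The statement about advice is akin to the communication lower bounds of Chakrabarti and Regev \cite{CR} and Hadar et al.\ \cite{HLPS}. We prove it by tensorizing a norm inequality for a complex kernel, a device used by Beckner \cite{Bec}. For $\sigma^2$, the prior hides a random amount of mass in very small atoms, about which essentially only $K_{n,1}$ is informative. Estimating that mass contributes variance $1$, and the remaining uncertainty about the unseen atoms contributes $1-\alpha$.

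We have not treated the indices $\alpha=0$ and $\alpha=1$. It would also be interesting to refine \eqref{lil} to an integral test valid for all estimators.

\section{Proofs}\label{proofs}

Replacing $\ell$ by an asymptotically equivalent function does not affect the theorems, so we take it positive and continuous on $[1,\infty)$. Put $a_t=(\log t)^2/t$. Let $\mu$ be a measure on $(0,1]$ with $\mu([x,1])\sim x^{-\alpha}\ell(1/x)$. Karamata's theorem and Potter's bounds \cite{BGT} give, for large $t$,
\begin{equation}\label{kar}
\int_{(0,a_t]}x^i\mu(dx)\le Ca_t^i\,m(t)\quad(i=1,2),\qquad \frac{m(t)}{m(s)}\le C\Big(\frac ts\Big)^{(1+\alpha)/2}\quad(1\le s\le t).
\end{equation}
For continuous $f$ with $|f(\lambda)|\le C\min(1,\lambda)$ they also give
\begin{equation}\label{scale}
\frac1{m(t)}\int f(tx)\mu(dx)\longrightarrow\int f\,d\rho .
\end{equation}
Indeed, the tails of the rescaled measures converge to those of $\rho$, and the range $tx\le\epsilon$ contributes $O(\epsilon^{1-\alpha})$ in the limit. For $P\in\RV$ we use the strong laws \cite{Kar,OD}
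\begin{equation}\label{slln}
nM_n\sim K_{n,1}\sim m(n),\qquad \sum_{y\ge1}K_{n,y}\sim m(n)/\alpha\qquad\text{almost surely.}
\end{equation}
The Hellinger bound for products of Poisson laws gives
\begin{equation}\label{tv}
d_{TV}\Big(\bigotimes_i\pi_{\lambda_i},\bigotimes_i\pi_{\lambda_i'}\Big)^2\le\sum_i\frac{(\lambda_i-\lambda'_i)^2}{\lambda_i}.
\end{equation}

We embed the sample in continuous time. Atom $j$ is observed at the points of a Poisson process $N_j$ of rate $p_j$, independently over $j$. The superposition $N$ has arrival times $T_1<T_2<\cdots$, which are independent of the successive observations $X_1,X_2,\ldots$. With $\hat M_0=0$, put
\[
M(t)=M_{N(t)},\quad K_1(t)=K_{N(t),1},\quad Z(t)=\frac{t(\hat M_{N(t)}-M(t))}{\sqrt{m(t)}},\quad D(t)=\frac{K_1(t)-tM(t)}{\sqrt{m(t)}}.
\]
The first lemma takes us back to discrete time.

\begin{lemma}\label{time}
Let $P\in\RV$.

(i) Suppose $u(0)=0$ and $|u(y+1)-u(y)|\le C/(y+1)$, and put $B_n=\sum_ju(Y_{n,j})$. Then
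\[
\E\max_{|i-n|\le2\sqrt n\log n}\big(n|M_i-M_n|+|B_i-B_n|\big)=o\big(\sqrt{m(n)}\big).
\]

(ii) Almost surely $Z(t)=(1+o(1))Z_{N(t)}$. If $w_i\in[0,1]$ are functions of $(X_1,X_2,\ldots)$, then almost surely $\int_1^{T_{n+1}}w_{N(t)}\,dt/t=\sum_{i=1}^nw_i/i+O(1)$.
\end{lemma}

\begin{proof}
For $n/2\le i\le2n$, \eqref{scale} gives $\E|M_{i+1}-M_i|=\sum_jp_j^2(1-p_j)^i\le Cm(n)/n^2$ and
\[
\E|B_{i+1}-B_i|\le C\sum_jp_j\,\E\frac1{Y_{i,j}+1}\le C\sum_j\min(p_j,1/i)\le Cm(n)/n.
\]
Summing over the range gives $O(m(n)n^{-1/2}\log n)$, which proves (i) because $\alpha<1$. The first claim of (ii) follows from \eqref{slln} and $N(t)\sim t$. The variables $i\log(T_{i+1}/T_i)$ are independent standard exponentials, independent of the $w_i$. Hence $\sum_iw_i(\log(T_{i+1}/T_i)-1/i)$ converges almost surely, which is the second claim.
\end{proof}

Since $\log T_n\sim\log n$ and $\Psi$ is continuous, part (ii) shows that it suffices to prove the almost sure statements for $Z(t)$, with integrals against $dt/t$ in place of sums. For the same reason an additive $o(1)$ in $Z(t)$ is harmless.

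The next lemma serves for both Theorem \ref{path} and Proposition \ref{gt}. Its covariance argument is the usual one for almost sure central limit theorems (Lacey and Philipp \cite{LP}).

\begin{lemma}\label{abstract}
Let $Z=D+H$ be a sum of measurable processes on $[1,\infty)$. Let $\mathcal G_t$ be $\sigma$-fields, not necessarily nested, such that $H(s)$ is $\mathcal G_t$-measurable for $s\le t$. Suppose there are numbers $\sigma_t\to\sigma$ and $\mathcal G_t$-measurable variables $D_{s,t}$ such that, for some $t_0$ and all $t_0\le s\le t$,
\begin{align}
\E\sup_x\big|\Pp(D(t)\le x\mid\mathcal G_t)-\Phi(x/\sigma_t)\big|&\le Ct^{-c},\tag{A}\\
\E|D(s)-D_{s,t}|&\le C(\log t)^2(s/t)^c.\tag{B}
\end{align}
Then almost surely, for all $x>0$,
\[
\limsup_{T\to\infty}\frac1{\log T}\int_1^T\one(|Z(t)|\le x)\frac{dt}t\le\Psi(x/\sigma),\qquad\limsup_{t\to\infty}\frac{|Z(t)|}{\sqrt{2\log\log t}}\ge\sigma .
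\]
If $H=0$, the averages converge to $\Psi(x/\sigma)$.
\end{lemma}

\begin{proof}
Let $f_{x,\epsilon}$ be the trapezoidal function equal to $1$ on $[-x,x]$ and to $0$ outside $[-x-\epsilon,x+\epsilon]$. For $f=f_{x,\epsilon}$ put
\[
\bar f_t(u)=\E f(\sigma_tG+u),\qquad \xi(t)=f(Z(t))-\bar f_t(H(t)).
\]
Among intervals of a given length the centered one has the largest normal probability, so $\bar f_t\le\Psi((x+\epsilon)/\sigma_t)$. As $f$ has total variation $2$, (A) gives
\begin{equation}\label{cond}
\E\big|\E[\xi(t)\mid\mathcal G_t]\big|\le Ct^{-c},
\end{equation}
uniformly in $x$ and $\epsilon$. Replacing $D(s)$ by $D_{s,t}$ in $\xi(s)$ and using (B), we get
\[
|\E\,\xi(s)\xi(t)|\le Ct^{-c}+C\epsilon^{-1}(\log t)^2(s/t)^c.
\]
Use this bound when $t/s>(\log T)^{2/c}$, and use $|\xi|\le1$ otherwise. It follows that
\[
\E\Big(\int_{t_0}^T\xi(t)\frac{dt}t\Big)^2=O(\log T\log\log T).
\]
By Chebyshev's inequality and Borel--Cantelli, $(\log T)^{-1}\int_{t_0}^T\xi(t)\,dt/t\to0$ almost surely along $T=e^{i^2}$. Since $\xi$ is bounded, the convergence holds along all $T$. Letting $x$ and $\epsilon$ range over the rationals proves both claims about averages.

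For the remaining claim fix $\epsilon\in(0,1)$, and put $t_i=\exp(i^{1+\epsilon})$, $y_i=\sigma\sqrt{2(1-\epsilon)\log i}$ and
\[
V_{k,i}=\prod_{l=k}^if_{y_l,1}(Z(t_l)),\qquad \eta_i=1-\Psi\big((y_i+1)/\sigma_{t_i}\big)=i^{\epsilon-1+o(1)}.
\]
By (B), $V_{k,i-1}$ is within $L^1$ distance $Ci(\log t_i)^2e^{-c(i-1)^\epsilon}=O(i^{-2})$ of a $\mathcal G_{t_i}$-measurable variable with values in $[0,1]$. Then \eqref{cond} gives $\E V_{k,i}\le(1-\eta_i)\E V_{k,i-1}+O(i^{-2})$, uniformly in large $k<i$. Hence $\E V_{k,2k}\to0$. If $|Z(t_i)|\le y_i$ for all large $i$, then $V_{k,2k}=1$ for all large $k$, so this event has probability zero. The upper limit is therefore at least $\sigma\sqrt{(1-\epsilon)/(1+\epsilon)}$, and we let $\epsilon\to0$.
\end{proof}

\subsection{Construction of the prior}

Put $\gamma=\min(\alpha,1-\alpha)/4$ and $\beta=\alpha/2+\gamma$, so that $\alpha/2<\beta<\min(\alpha,1/2)$. Let $U=(U_k)$ be independent uniform variables on $[0,1]$, and define
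\[
\nu(dx)=\alpha x^{-\alpha-1}\ell(1/x)\one(0<x\le2^{-k_0})\,dx,\qquad \nu_U=\nu+\sum_{k\ge k_0}U_k2^{\beta k}\delta_{2^{-k}}.
\]
Let $\bar\nu$ be $\nu_U$ with every $U_k=1$, and choose $k_0$ so that $\int x\,\bar\nu(dx)\le1/4$. Both $\nu$ and $\bar\nu$ have tail asymptotic to $x^{-\alpha}\ell(1/x)$.

Given $U$, let $(p_j,\theta_j)_{j\ge1}$ be the points of a Poisson process of intensity $\nu_U(dx)\,d\theta$ on $(0,1]^2$. Put $S=\sum_{j\ge1}p_j$, and add an atom of mass $p_0=\max(1-S,1/2)$ at $\theta_0=0$. Write $\Q$ for the joint law of $U$, the atoms and their processes $N_j$.

By Markov's inequality $\Q(S\le1/2)\ge1/2$. On this event $P=\sum_{j\ge0}p_j\delta_{\theta_j}$ is a probability measure, and we let $\Pi$ be its conditional law. The strong law for Poisson processes gives $\Pi(\RV)=1$. A statement that holds $\Q$-almost surely holds $\Pp_P$-almost surely for $\Pi$-almost every $P$, so we may work under $\Q$.

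Under $\Q$ we omit the term $j=0$ from $M(t)$ and $K_1(t)$. Given the atoms, this alters them with probability at most $(1+t)e^{-t/2}$, and almost surely not at all for large $t$.

\subsection{Proof of Theorem \ref{all}}

Fix $x>\epsilon>0$ and put $\psi=\Psi((x+2\epsilon)/\tau)$. In the notation of Lemma \ref{var}(ii), choose $h$ such that $v_h>0$ and $(x+\epsilon)/\sqrt{v_h}\le(x+2\epsilon)/\tau$. Let $I=[1/h,h]$, $t=n+\sqrt n\log n$ and
\[
E_n=\big\{N(t)\ge n,\ t|\hat M_n-M(t)|\le x\sqrt{m(t)}\big\}.
\]
Let $q_n$ be the conditional probability of $E_n$ given the atoms. We will prove that
\begin{equation}\label{goal}
\Q(q_n>\psi+\epsilon)=O(n^{-2}).
\end{equation}

For large $t$, the image of $\nu$ under multiplication by $t$ has density $m(t)\ell(t/\lambda)/\ell(t)$ with respect to $\rho$ on $I$. The infimum $\underline m$ of this density satisfies $\underline m\sim m(t)$. We can therefore split the atoms $j\ge1$ into a \emph{core} and an independent remainder. The core has $J$ atoms, where $J$ is Poisson with mean $\underline m\rho(I)$. Their masses are $\Lambda_1/t,\ldots,\Lambda_J/t$, where the $\Lambda_j$ are independent with law $\rho(\cdot\mid I)$, and their locations are independent and uniform.

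Condition on the remainder, on $J$ and on the core locations. Apart from an event of probability $O(n^{-2})$ we have $|J-\E J|\le(\E J)^{3/4}$, and we assume this. All estimates below are uniform in the conditioning. Now $q_n$ is a function of $\Lambda=(\Lambda_j)_{j\le J}$. Let $A=\{q_n>\psi+\epsilon\}$, and suppose that $A$ has conditional probability at least $n^{-2}$.

Let $Y=(Y_j)_{j\le J}$ be the counts of the core atoms at time $t$. By Lemma \ref{var}(ii), the core contributes to $tM(t)$ the amount
\[
\sum_{j\le J}r^h(\Lambda_j,Y_j)+\sum_{j\le J}g^h(\Lambda_j)+\sum_{j\le J}b^h(Y_j).
\]
The pair $\Sigma=(\lfloor\sum_j\Lambda_j\rfloor,\lfloor\sum_jg^h(\Lambda_j)\rfloor)$ takes $O(J^2)$ values. In the mean $tp_0\ge t/2$ of $N_0(t)$, replace $\sum_j\Lambda_j$ by its integer part. By \eqref{tv} this changes all probabilities by $O(t^{-1/2})$, for every value of $\Lambda$.

After this change, the ordered sample up to time $t$ is a function of $Y$, $\Sigma$ and a variable $\omega$ independent of $(\Lambda,Y)$. Here $\omega$ consists of the counts of the remainder, together with uniform variables that generate $N_0(t)$ and the order of the arrivals. The contribution of the remainder to $tM(t)$ is also a function of $\omega$. Hence there is a function $T$ such that $E_n$ implies
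\[
\Big|\sum_{j\le J}r^h(\Lambda_j,Y_j)-T(Y,\Sigma,\omega)\Big|\le x\sqrt{m(t)}+1 .
\]
The sum has variance $Jv_h/\rho(I)\sim v_hm(t)$. Apply Lemma \ref{advice} with $\kappa=3/\alpha$ for each $\omega$, and integrate over $\omega$. The probability of $E_n$ given $A$ is then at most $\Psi((x+\epsilon)/\sqrt{v_h})+o(1)\le\psi+o(1)$. But this probability is the average of $q_n$ over $A$, which exceeds $\psi+\epsilon$. For large $n$ this is a contradiction, and \eqref{goal} follows.

By Borel--Cantelli, $\limsup_nq_n\le\psi+\epsilon$ for $\Pi$-almost every $P$. For a fixed $P\in\RV$ we have $n\le N(t)\le n+2\sqrt n\log n$ with probability tending to one. So Lemma \ref{time}(i) and \eqref{slln} give
\[
t(\hat M_n-M(t))/\sqrt{m(t)}=(1+o_P(1))Z_n+o_P(1).
\]
Therefore $\limsup_n\Pp_P(|Z_n|\le x-\epsilon)\le\Psi((x+2\epsilon)/\tau)+\epsilon$ for $\Pi$-almost every $P$. Letting $x$ and $\epsilon$ range over the rationals completes the proof. \qed

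\subsection{Proof of Theorem \ref{path}}

We apply Lemma \ref{abstract} under $\Q$. The process $H(t)=(t\hat M_{N(t)}-K_1(t))/\sqrt{m(t)}$ is determined by the observations up to time $t$. For large $t$, define $k$ by $2^{-k}\le t^{-1-\gamma}<2^{1-k}$. Call an atom $j\ge1$ \emph{heavy} if $p_j>a_t$, and \emph{light} otherwise. Let $\mathcal G_t$ be generated by the times and values of the observations up to $t$, the masses and locations of the heavy atoms, and $(U_i)_{i\ne k}$.

Let $\nu'$ be the restriction to $(0,a_t]$ of $\nu_U-U_k2^{\beta k}\delta_{2^{-k}}$. This measure is $\mathcal G_t$-measurable. Put
\[
\lambda_*=t2^{-k},\qquad\mu_y=\int\pi_{tx}(y)\,\nu'(dx),\qquad d_y=2^{\beta k}\pi_{\lambda_*}(y)=d_1\lambda_*^{y-1}/y!\qquad(y\ge1).
\]
Uniformly in $U$ and $y$,
\begin{equation}\label{sizes}
d_1\asymp t^{\alpha/2+\beta\gamma},\qquad\lambda_*d_1\asymp t^{\alpha/2-(1-\beta)\gamma},\qquad\mu_1,\mu_2,\mu_3\asymp m(t),\qquad\mu_y\ge c\,m(t)/y!.
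\end{equation}
The last bound comes from the range $1\le tx\le2$.

\medskip
\emph{Verification of (A).} Let $K'_y$ be the number of light atoms seen exactly $y$ times by time $t$, and let $V$ be $t$ times the total mass of the unseen light atoms. Given $U$, the marking theorem shows that $V,K'_1,K'_2,\ldots$ are independent. The count $K_y'$ is Poisson with mean $\mu_y+U_kd_y$, and $V$ is a Poisson integral with cumulants $\kappa_y=y!(\mu_y+U_kd_y)$.

The expected number of heavy atoms seen at most once is bounded by $\bar\nu((a_t,1])(1+ta_t)e^{-ta_t}=O(1/t)$. So we may replace $D(t)$ by $(K_1'-V)/\sqrt{m(t)}$.

The left side of (A) is the supremum of $\E[s\,(\one(D(t)\le x)-\Phi(x/\sigma_t))]$ over $\mathcal G_t$-measurable $x$ and $s\in\{-1,1\}$. We may therefore change the joint law by $O(t^{-c})$ in total variation. We do so twice.

First, in the mean of $N_0(t)$, replace the total light mass by $\int x\,\nu'(dx)$. By \eqref{kar} the expected absolute difference between these two quantities is at most
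\[
2^{(\beta-1)k}+\Big(\int_{(0,a_t]}x^2\,\bar\nu(dx)\Big)^{1/2}=O(t^{\beta-1}).
\]
By \eqref{tv} the cost is $O(t^{\beta-1/2})$. Given the $K_y'$, the locations and arrival times of the observed light atoms are uniform and independent of the masses. So, after this change, $\mathcal G_t$ depends on $(U_k,V)$ only through $(K_y')_{y\ge1}$ and $(U_i)_{i\ne k}$.

Second, for $y\ge2$, replace the mean of $K_y'$ by $\mu_y$. By \eqref{tv} and \eqref{sizes} the squared cost is at most
\[
\sum_{y\ge2}d_y^2/\mu_y\le C(\lambda_*d_1)^2/m(t)=O(t^{-c}).
\]
Fix $(U_i)_{i\neq k}$. It now suffices to find the law of $K_1'-V$ given $K_1'$ alone.

The variable $\mu=\mu_1+U_kd_1$ is uniform on $[\mu_1,\mu_1+d_1]$. Given $K_1'=l$, it has the law of $\Gamma_{l+1}$ conditioned to lie in this interval. Put $\Delta=t^{\beta\gamma/2}\sqrt{m(t)}$. By Chebyshev's inequality,
\[
\mu_1+\Delta\le K_1'\le\mu_1+d_1-\Delta
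\]
except with probability $O(\Delta/d_1+m(t)/\Delta^2)=O(t^{-c})$. For $l$ in this range, $\Gamma_{l+1}$ lies in $[\mu_1,\mu_1+d_1]$ with probability $1-O(t^{-c})$, and $l/\mu_1=1+O(t^{-c})$. By the Berry--Esseen theorem, the law of $K_1'-\mu$ given $K_1'=l$ is within Kolmogorov distance $O(t^{-c})$ of $\mathcal N(0,\mu_1)$.

Given $K_1'$ and $U_k$, the variable $V$ has mean $\mu$, and its law is within Kolmogorov distance $C\kappa_3/\kappa_2^{3/2}$ of $\mathcal N(\mu,\kappa_2)$. This is the Berry--Esseen theorem again, after $V$ is split into a large number of independent identically distributed parts. So the conditional law of $\mu-V$ is within $O(t^{-c})$ of $\mathcal N(0,2\mu_2)$, uniformly in $U_k$. Consequently the law of $K_1'-V$ given $K_1'=l$ is within $O(t^{-c})$ of $\mathcal N(0,\mu_1+2\mu_2)$.

Finally, $\sum_i2^{\beta i}\min(1,t2^{-i})=O(t^\beta)$. Hence $\mu_1+2\mu_2=\sigma_t^2m(t)+O(t^\beta)$, where
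\[
\sigma_t^2=\frac1{m(t)}\int(tx+t^2x^2)e^{-tx}\nu(dx)\longrightarrow\int(\lambda+\lambda^2)e^{-\lambda}\rho(d\lambda)=2-\alpha .
\]
Since $\beta<\alpha$, this proves (A).

\medskip
\emph{Verification of (B).} For $s\le t$ write
\[
M(s)=M(t)+\sum_{j\ge1}p_j\one(N_j(s)=0<N_j(t)).
\]
Given the atoms, $K_1(t)-tM(t)$ is centered with variance $\sum_{j\ge1}(tp_j+t^2p_j^2)e^{-tp_j}$. Thus $M(t)$ is within $L^1$ distance $C\sqrt{m(t)}/t$ of $K_1(t)/t$. The heavy part of the sum is $\mathcal G_t$-measurable. Given $U$, the light part has variance at most $Ca_t^2m(t)$. Its conditional mean differs from the $\mathcal G_t$-measurable quantity $\int x(e^{-sx}-e^{-tx})\nu'(dx)$ by at most
\[
2^{(\beta-1)k}\lambda_*\le C\lambda_*d_1/t\le C\sqrt{m(t)}/t.
\]
So $M(s)$ is within $L^1$ distance $C(\log t)^2\sqrt{m(t)}/t$ of a $\mathcal G_t$-measurable variable. The count $K_1(s)$ is itself $\mathcal G_t$-measurable. Multiplying by $s/\sqrt{m(s)}$ and using \eqref{kar} gives (B).

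The conclusions of Lemma \ref{abstract} therefore hold $\Q$-almost surely. Fubini's theorem and Lemma \ref{time}(ii) give \eqref{avg} and \eqref{lil}. \qed

\subsection{Proof of Proposition \ref{gt}}

Fix $P\in\RV$. By \eqref{slln} and the law of the iterated logarithm for $N$,
\[
Z(t)-D(t)=\frac{K_1(t)}{\sqrt{m(t)}}\Big(\frac t{N(t)}-1\Big)\longrightarrow0\qquad\text{almost surely.}
\]
We have $\sqrt{m(t)}D(t)=\sum_j\xi_j(t)$, where the processes $\xi_j(t)=\one(N_j(t)=1)-tp_j\one(N_j(t)=0)$ are independent and centered. For $\lambda=sp_j\le\lambda'=s'p_j$, direct calculation gives
\begin{equation}\label{mom}
\E\,\xi_j(s)\xi_j(s')=(\lambda+\lambda^2)e^{-\lambda'},\qquad\E|\xi_j(s)|^3=(\lambda+\lambda^3)e^{-\lambda}.
\end{equation}

Let $\mathcal G_t$ be generated by the processes $N_j$ with $p_j>a_t$, and put $W_t(s)=\sum_{p_j\le a_t}\xi_j(s)$. With probability $1-O(1/t)$, every atom with $p_j>a_t$ is seen at least twice by time $t$. In that case $\sqrt{m(s)}D(s)=W_t(s)$ for all $s\ge t$. The variable $W_t(t)$ is independent of $\mathcal G_t$ and has variance $(\sigma^2+o(1))m(t)$. So (A) follows from \eqref{scale}, \eqref{mom} and the Berry--Esseen theorem.

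For (B), take $D_{s,t}=D(s)-W_t(s)/\sqrt{m(s)}$. By \eqref{kar},
\[
\frac{\E W_t(s)^2}{m(s)}\le\frac s{m(s)}\sum_{p_j\le a_t}p_j\le C(\log t)^2(s/t)^{(1-\alpha)/2}.
\]
Lemma \ref{abstract} with $H=0$ now gives the convergence of the averages and the inequality \eqref{lil}. Convergence in law follows from (A) at $t=n$, from \eqref{slln}, and from Lemma \ref{time}(i) with $u(y)=\one(y=1)$.

It remains to bound the upper limit from above. Fix $\delta\in(0,1)$, and let $t=(1+\delta)^i$ and $z=\log\log t$. On the block $[t,(1+\delta)t]$ the summands of $W_t$ are bounded by $2(\log t)^2$. For $s<s'$ in the block, \eqref{mom} gives
\[
\E(\xi_j(s')-\xi_j(s))^2=(\lambda+\lambda^2)(e^{-\lambda}-e^{-\lambda'})+(\lambda'-\lambda)(1+\lambda+\lambda')e^{-\lambda'}\le C(\lambda'-\lambda)e^{-\lambda/2}.
\]
Hence $W_t(s')-W_t(s)$ has variance at most $Cm(t)(s'-s)/t$.

By Bernstein's inequality, a sum of independent centered terms bounded by $B$, with total variance $v$, exceeds $\sqrt{2vu}+Bu$ in absolute value with probability at most $2e^{-u}$. Apply this to $W_t(t)$ with $u=(1+\delta)z$. For $0\le l\le\lceil\log_2t\rceil$, apply it with $u=l+2z$ to the increments over the $2^l$ dyadic subintervals of the block. The total failure probability is $O(i^{-1-\delta})$. Outside the failure event, every point $s$ of the finest grid satisfies
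\begin{align*}
|W_t(s)|&\le(\sigma+o(1))\sqrt{2(1+\delta)m(t)z}+C\sum_{l\ge0}\sqrt{\delta2^{-l}m(t)(l+2z)}+O((\log t)^4)\\
&\le\big(\sigma\sqrt{1+\delta}+C\sqrt\delta+o(1)\big)\sqrt{2m(t)z},
\end{align*}
with $C$ independent of $\delta$.

The grid cells have length at most one. The probability that some cell contains more than $\log t$ arrivals is at most $2t/\lfloor\log t\rfloor!$. Each arrival changes $W_t$ by $O((\log t)^2)$, and between arrivals its slope is at most one in absolute value. So, outside this further event, the oscillation in each cell is $O((\log t)^3)$. All the exceptional probabilities are summable in $i$, and $m(s)\ge(1-o(1))m(t)$ on the block. Borel--Cantelli and $\delta\to0$ finish the proof. \qed

\subsection{Proof of Proposition \ref{star}}

Take $g$ and $r$ from Lemma \ref{var}(i), and put $g_n=\sum_jg(np_j)$. Then
\[
nM(n)-\sum_jb(N_j(n))-g_n=\sum_jr(np_j,N_j(n))
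\]
is a sum of independent centered variables. The functions $\E_\lambda r^2$ and $\E_\lambda|r|^3$ are continuous and $O(\min(1,\lambda))$. By \eqref{scale} and Lyapunov's theorem, the sum divided by $\sqrt{m(n)}$ converges in law to $\tau G$. Lemma \ref{time}(i) with $u=b$ then shows that
\[
\frac{n(\tilde M_n-M_n)-e_n}{\sqrt{m(n)}}\longrightarrow\tau G\quad\text{in law},\qquad\text{where } e_n=n\sin(\log n)-g_n .
\]
Since $g_n=O(m(n))=o(n)$, the sequence $e_n$ changes sign infinitely often. Its increments are bounded by $2+\sup|g'|$, so it is bounded along a subsequence. Along this subsequence the normalized error of $\tilde M_n$ converges in law to $\tau G$. Moreover $n(\tilde M_n-\GT_n)=O_P(\sqrt{m(n)})$ along it, by Proposition \ref{gt}. So $M_n^*=\tilde M_n$ there with probability tending to one, which proves the first claim.

By \eqref{slln}, the normalized errors of $M_n^*$ and $\GT_n$ differ almost surely by $O((\log\log n)^{1/4})$. This does not affect \eqref{lil}. Since $b$ is bounded, \eqref{slln} also gives $\tilde M_n-\GT_n=\sin(\log n)+o(1)$. Hence, for each $\epsilon>0$ and all large $n$, $M_n^*\ne\GT_n$ implies $|\sin(\log n)|<\epsilon$. The two estimators therefore differ only on a set of logarithmic density zero, and the averages in \eqref{avg} have the same limit. \qed

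\section{Appendix}

For a function $u(\lambda,y)$ put
\begin{equation}\label{energy}
\mathcal E(u)=\int\mathrm{Var}_\lambda\,u(\lambda,Y)\,\rho(d\lambda)=\frac12\int\sum_{y,y'}\pi_\lambda(y)\pi_\lambda(y')\big(u(\lambda,y)-u(\lambda,y')\big)^2\rho(d\lambda).
\end{equation}
Let $\mathcal E_h(u)$ be the same integral over $[1/h,h]$. Neither quantity changes when a function of $\lambda$ is added to $u$.

\begin{lemma}\label{var}
(i) The sequence $b$ in \eqref{b} is bounded, and $|b(y+1)-b(y)|\le C/(y+1)$. There is a function $g$ with $|g(\lambda)|\le C\min(1,\lambda)$ and bounded derivative such that $r(\lambda,y)=F(\lambda,y)-g(\lambda)-b(y)$ satisfies $\E_\lambda r=0$ for all $\lambda$ and $\mathcal E(r)=\tau^2$.

(ii) Let $h>1$, let $\Lambda$ have law $\rho(\cdot\mid[1/h,h])$, and let $Y$ have law $\pi_\Lambda$ given $\Lambda$. There are bounded functions $g^h(\lambda)$ and $b^h(y)$ such that $r^h=F-g^h-b^h$ satisfies $\E[r^h\mid\Lambda]=\E[r^h\mid Y]=0$. The numbers $v_h=\mathcal E_h(r^h)$ satisfy $\liminf_{h\to\infty}v_h\ge\tau^2$.
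\end{lemma}

\begin{proof}
(i) Put
\[
\chi(z)=(z+\alpha)e^{-z}-\alpha,\qquad f_k(\lambda)=k^{\alpha-1}\chi(\lambda/k),\qquad g=\sum_{k\ge1}f_k.
\]
We have $|f_k(\lambda)|\le C\lambda k^{\alpha-2}$, $|f_k'|\le Ck^{\alpha-2}$ and $|b_k(y)|\le Cyk^{\alpha-2}$. These bounds justify the interchanges of sums and expectations below, and they give $|g(\lambda)|\le C\lambda$ and $|g'|\le C$.

The function $u\mapsto u^{\alpha-1}\chi(\lambda/u)$ is the derivative of $u^\alpha(e^{-\lambda/u}-1)$, so its integral over $[1,\infty)$ is $1-e^{-\lambda}$. Its own derivative is $O(u^{\alpha-2})$ uniformly in $\lambda$. Comparing the sum with the integral shows that $g$ is bounded. The same comparison with $z\chi'(z)$ in place of $\chi(z)$, where the integral is $\lambda e^{-\lambda}$, shows that $\lambda g'(\lambda)$ is bounded.

The formula for $b_k$ gives $b_k(0)=0$. The gamma Laplace transform and the Poisson generating function give
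\[
\E f_k(\Gamma_{y-\alpha})=b_k(y)+\alpha\big((k+1)^{\alpha-1}-k^{\alpha-1}\big)\quad(y\ge1),\qquad\E_\lambda b_k(Y)=f_{k+1}(\lambda).
\]
Summing over $k$, we obtain
\begin{equation}\label{ids}
b(y)=-\E g(\Gamma_{y-\alpha})\quad(y\ge1),\qquad\E_\lambda b(Y)=\alpha(1-e^{-\lambda})-g(\lambda)+f_1(\lambda)=\lambda e^{-\lambda}-g(\lambda).
\end{equation}
The first identity shows that $b$ is bounded. Together with $\E g(\Gamma_{a+1})-\E g(\Gamma_a)=\E g'(\Gamma_{a+1})=O(1/a)$, it bounds the increments of $b$. The second identity says that $\E_\lambda r=0$.

For $y\ge1$, the measure $\pi_\lambda(y)\rho(d\lambda)$ is a multiple of the law of $\Gamma_{y-\alpha}$, and for $y=1$ it equals that law. So \eqref{ids} gives $\int r(\lambda,y)\pi_\lambda(y)\rho(d\lambda)=0$ for $y\ge1$. The function $r$ is bounded on $\{y\ge1\}$, and $\int(1-e^{-\lambda})\rho(d\lambda)<\infty$. Fubini's theorem therefore yields
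\begin{equation}\label{orth}
\int\E_\lambda[r\,u(Y)]\,\rho(d\lambda)=0\qquad\text{for every bounded sequence $u$ with }u(0)=0 .
\end{equation}
Taking $u=b$, we find
\[
\mathcal E(r)=\int\E_\lambda[rF]\,\rho(d\lambda)=\int(\lambda-g(\lambda))\lambda e^{-\lambda}\rho(d\lambda)=1-\alpha+b(1).
\]
Since $b_k(1)=(1-\alpha)(k+1)^{\alpha-2}$, we have $b(1)=1-(1-\alpha)\zeta(2-\alpha)$. Thus $\mathcal E(r)=\tau^2$.

(ii) The Markov operator $\mathsf Tf(\lambda)=\E_\lambda[\E(f(\Lambda)\mid Y)]$ preserves the law of $\Lambda$. It contracts oscillations by the factor $1-e^{-h}$, because $\pi_\lambda(0)\ge e^{-h}$. The function $f(\lambda)=\E_\lambda[F-\E(F\mid Y)]$ is bounded and has mean zero, so $g^h=\sum_{i\ge0}\mathsf T^if$ converges uniformly. Put $b^h(y)=\E[F-g^h\mid Y=y]$. Then $\E[r^h\mid Y]=0$ and $\E_\lambda r^h=f-g^h+\mathsf Tg^h=0$. Moving a constant from $b^h$ to $g^h$, we may assume that $b^h(0)=0$.

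Suppose that $v_h=\mathcal E_h(F-b^h)\to v<\infty$ along a sequence $h\to\infty$. The terms with $y'=0$ and $1\le\lambda\le2$ in \eqref{energy} show that $b^h(y)$ stays bounded for each $y$. Along a subsequence $b^h$ converges pointwise to a sequence $u$ with $u(0)=0$, and Fatou's lemma gives $\mathcal E(F-u)\le v$. As $\mathcal E(F)<\infty$, we also have $\mathcal E(u)<\infty$.

Let $u_l$ be $u$ truncated to $[-l,l]$. The differences of $u-u_l$ are dominated by those of $u$, so $\mathcal E(u-u_l)\to0$ by dominated convergence in \eqref{energy}. By \eqref{orth}, $\mathcal E(F-u_l)=\mathcal E(r)+\mathcal E(b-u_l)\ge\tau^2$. Hence $v\ge\mathcal E(F-u)\ge\tau^2$.
\end{proof}

\begin{lemma}\label{advice}
Let $(\Lambda_j,Y_j)_{j\le J}$ be independent copies of a fixed pair such that $0<\Lambda_1\le h$ and $Y_1$ has law $\pi_{\Lambda_1}$ given $\Lambda_1$. Let $r$ be a bounded real function, write $r_j=r(\Lambda_j,Y_j)$, and suppose that
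\[
\E[r_1\mid\Lambda_1]=\E[r_1\mid Y_1]=0,\qquad v=\E r_1^2>0.
\]
Fix $\kappa,x>0$. Then, with $\Lambda=(\Lambda_j)_{j\le J}$ and $Y=(Y_j)_{j\le J}$, as $J\to\infty$,
\[
\Pp\Big(\Big|\sum_{j\le J}r_j-T(Y,\Sigma)\Big|\le x\sqrt{Jv}\ \Big|\ A\Big)\le\Psi(x)+o(1).
\]
The bound is uniform over events $A$ determined by $\Lambda$ with $\Pp(A)\ge J^{-\kappa}$, functions $\Sigma$ of $\Lambda$ with at most $J^\kappa$ values, and real functions $T$.
\end{lemma}

\begin{proof}
Partition $A$ according to the value of $\Sigma$. The cells of probability less than $J^{-2\kappa-1}$ have total conditional probability at most $1/J$. So it suffices to treat $T=T(Y)$ and $\Pp(A)\ge J^{-2\kappa-1}$. Fix an even integer $q\ge4(2\kappa+1)$.

\emph{Step 1: a contraction.} For complex $z$ and bounded complex $f$, put
\[
\mathsf K_zf(\lambda)=\E_\lambda[(1+zr(\lambda,Y_1))f(Y_1)].
\]
We claim that there is $\delta>0$, independent of $f$, such that
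\begin{equation}\label{contr}
\E|\mathsf K_zf(\Lambda_1)|^q\le\E|f(Y_1)|^q\qquad\text{for }|z|\le\delta .
\end{equation}
For complex $a$ and $w$ let $\psi(a)=q|a|^{q-2}\bar a$, and put
\[
B(a,w)=|a+w|^q-|a|^q-\mathrm{Re}(\psi(a)w),\qquad Q(a,w)=|a|^{q-2}|w|^2+|w|^q .
\]
The Hessian of $|a|^q$ on $\mathbb R^2$ has eigenvalues $q|a|^{q-2}$ and $q(q-1)|a|^{q-2}$. By homogeneity and compactness, $\int_0^1(1-s)|a+sw|^{q-2}ds\asymp|a|^{q-2}+|w|^{q-2}$. Taylor's formula thus gives $cQ\le B\le CQ$. The mean value theorem and Young's inequality give
\begin{equation}\label{young}
|\psi(a+w')-\psi(a)|\,|w|\le C\big(Q(a,w)+Q(a,w')\big).
\end{equation}

Now take
\[
a=\mathsf K_0f(\Lambda_1),\qquad w=f(Y_1)-a,\qquad w'=f(0)-a,\qquad \eta=\E[r_1w\mid\Lambda_1],\qquad\bar Q=\E Q(a,w).
\]
Since $\E[w\mid\Lambda_1]=0$,
\begin{equation}\label{gap}
\E|f(Y_1)|^q-\E|a|^q=\E B(a,w)\ge c\bar Q .
\end{equation}
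Since $\E[r_1\mid\Lambda_1]=0$, we have $\mathsf K_zf(\Lambda_1)=a+z\eta$. Therefore
\[
\E|\mathsf K_zf(\Lambda_1)|^q-\E|a|^q=\mathrm{Re}\big(z\,\E[\psi(a)r_1w]\big)+\E B(a,z\eta).
\]
For $|z|\le1$ the last term is at most $C|z|^2\bar Q$, by Jensen's inequality. The two centering conditions imply $\E[r_1w]=0$, so we may subtract the constant $\psi(f(0))=\psi(a+w')$ from $\psi(a)$ in the first term. We have $w=w'$ on the event $\{Y_1=0\}$, whose probability given $\Lambda_1$ is at least $e^{-h}$. Hence $\E Q(a,w')\le e^h\bar Q$, and \eqref{young} bounds the first term by $C|z|\bar Q$. Comparison with \eqref{gap} proves \eqref{contr}.

\emph{Step 2: tensorization.} Let $W$ be a complex function of $Y$ with $|W|\le1$. Applying \eqref{contr} one coordinate at a time shows that $\E[W\prod_j(1+zr_j)\mid\Lambda]$ has $L^q$ norm at most one for $|z|\le\delta$. By H\"older's inequality, the polynomial
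\[
\varphi(z)=\E\Big[W\prod_{j\le J}(1+zr_j)\ \Big|\ A\Big]
\]
satisfies $|\varphi(z)|\le\Pp(A)^{-1/q}\le J^{1/4}$ on this disc. The Schwarz lemma gives $|\varphi(z)-\varphi(0)|\le2J^{1/4}|z|/\delta$.

\emph{Step 3: the normal limit.} Fix a real $u$ and take $z=\mathrm iu/\sqrt{Jv}$, so that $\varphi(z)-\varphi(0)=O(J^{-1/4})$. With $R=\sum_jr_j/\sqrt{Jv}$,
\[
\prod_j(1+zr_j)=\exp\Big(\mathrm iuR+\frac{u^2}{2Jv}\sum_jr_j^2+O(J^{-1/2})\Big).
\]
This product is bounded uniformly in $J$. By Hoeffding's inequality, the event $|J^{-1}\sum_jr_j^2-v|>J^{-1/4}$ has probability at most $2e^{-c\sqrt J}=o(\Pp(A))$. Hence
\[
\E[We^{\mathrm iuR}\mid A]=e^{-u^2/2}\,\E[W\mid A]+o(1),
\]
uniformly in $W$ and $A$.

Take any sequence of admissible pairs $(A,T)$, put $T'=T(Y)/\sqrt{Jv}$, and choose $W=e^{-\mathrm iuT'}$. Let $G$ be independent of everything else. Given $A$, the characteristic functions of $R-T'$ and $G-T'$ differ by $o(1)$ at every $u$. The trapezoid $f=f_{x,\epsilon}$ from the proof of Lemma \ref{abstract} has an integrable Fourier transform. Fourier inversion and dominated convergence give
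\[
\Pp(|R-T'|\le x\mid A)\le\E[f(R-T')\mid A]=\E[f(G-T')\mid A]+o(1)\le\Psi(x+\epsilon)+o(1).
\]
Since the sequence and $\epsilon$ were arbitrary, the lemma follows.
\end{proof}

\end{document}
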